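# Correlated Play Without a Mediator Requires Oblivious Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

Two computationally bounded players can replace the mediator of a correlated equilibrium by a conversation, provided that oblivious transfer exists. Replacing the mediator in *all* games is known to require oblivious transfer. We show that the same is true of every individual game. If, in any finite two-player game, efficient cheap talk sustains an outcome at constant distance from the convex hull of the Nash equilibria, then there is an oblivious transfer protocol that is secure for infinitely many security parameters. The conversation may have any polynomial length and need not satisfy any privacy requirement. Our approach is to partition each player's views into cells on which no efficient algorithm gains further predictive power about the opponent's action. Either the opponent can identify the cell, or the players hold enough side information for oblivious transfer. In the first case, the conversation is equivalent to a public signal in every finite decision problem.

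## 1 Introduction

Players who follow private advice from a mediator can earn more than in any Nash equilibrium [2]. It is natural to ask whether two players can produce such advice by talking to each other. If their computation is unbounded, they cannot. Their actions are independent given the transcript, so every equilibrium outcome is a lottery over Nash equilibria.

Dodis, Halevi and Rabin [7] showed that polynomial-time players escape this limit, assuming oblivious transfer (OT). Hubáček, Nielsen and Rosen [16] proved a partial converse: if cheap talk attains the correlated equilibrium payoffs of all games, then OT exists. That hypothesis allows the proof to choose a convenient game. It leaves open whether other games, or smaller improvements over Nash play, could be handled with a weaker tool such as public-key encryption. We therefore ask:

> *Is there any two-player game in which cheap talk can go beyond lotteries over Nash equilibria without oblivious transfer?*

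**Example: Chicken.** Each player either yields or dares.

| | yield | dare |
|---|---|---|
| **yield** | 6, 6 | 2, 7 |
| **dare** | 7, 2 | 0, 0 |

No Nash equilibrium has total payoff above $28/3$. A mediator who picks uniformly among the three profiles other than (dare, dare) achieves $10$.

One might try to extract OT by treating an equilibrium conversation as a secure computation of this mediator. But equilibrium does not imply privacy. A player told to yield complies whenever she assigns probability at least $1/3$ to her opponent daring. She could learn his action outright on a quarter of these occasions and still always comply. The incentive constraints do not tell us what the players know.

We recover what they know using an idea of Alur, Raghavan and Shah [1]. To decide whether an expert has information that algorithms lack, they partition the inputs into *algorithmically indistinguishable* cells, on which no feasible predictor covaries with the outcome. Any covariance that remains certifies side information. We apply this idea in both directions, with each player predicting the other's action. We then ask whether the opponent can tell which cell a player is in.

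**Contributions.** We answer the question above in the negative, with OT understood in the infinitely-often sense (Theorem 4.1). In Chicken, for example, any constant improvement on $28/3$ implies OT. The proof shows that, without OT, the two parties to any efficient protocol share an indistinguishable partition (Theorem 4.4). This partition acts as a public signal (Theorem 4.5). Section 5 extends the result to approximate equilibria and to games with private types.

## 2 Related work

**Removing the mediator.** Bárány [4] removes the mediator without computational assumptions when four or more players have private channels. For two players, cryptographic solutions were given in [7] and by Urbano and Vila [19]. The closest earlier lower bound is that of [16]. We weaken its hypothesis from all games to one outcome of any one game, at the price of an infinitely-often conclusion. Our last step is a computational form of an observation of Aumann and Brandenburger [3]: mutual knowledge of payoffs, rationality and conjectures yields a two-player Nash equilibrium.

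**Dichotomies for protocols.** Completeness theorems such as Kilian's [17] start from a secure implementation of a functionality, which we do not have. Haitner, Nissim, Omri, Shaltiel and Silbak [13] show that every efficient protocol with one-bit outputs either looks uncorrelated to an eavesdropper or yields infinitely-often key agreement. This was applied to coin flipping in [11]. We borrow from [13] the device of choosing a nearly optimal efficient forecaster. Our forecasters see a player's whole view, and our conclusion is OT, which does not follow from key agreement by black-box constructions [8].

**OT from weak channels.** Haitner, Mazor, Shaltiel and Silbak [12], building on Wullschleger [20], obtain OT when agreement exceeds a constant multiple of the squared log-ratio leakage. As a tool we need a squared-error variant that holds on a prescribed set of security parameters, and we prove it in full. The construction combines the repetition step of [12], the erasure technique of Crépeau and Kilian [5], and standard amplification [6].

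**Multicalibration and boosting.** The partitions of [1] come from multicalibration [14] and omniprediction [10]. Their relation to squared-error optimality is developed in [9]. Our passage from statistical to computational security is a boosting argument in the style of [15, 18].

## 3 Methodology and preliminaries

**Notation.** A *conversation* is a probabilistic polynomial-time protocol between Alice and Bob, with common input $1^\kappa$ and independent private coins. Their views $U$ and $W$ determine outputs $X\in\mathcal X$ and $Y\in\mathcal Y$. The sets $\mathcal X,\mathcal Y$ are finite and do not depend on $\kappa$. Let $\mu_\kappa$ be the law of $(X,Y)$. All algorithms are uniform and receive $1^\kappa$.

We append to each view a private tape of unused random bits. A *predictor* is a polynomial-time function of one view with values in $[-1,1]$. Predictors may thus be randomized, and those of one player may share coins. We suppress the rounding of real numbers, which affects none of the limits below.

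**Compliance.** Fix a game with action sets $\mathcal X,\mathcal Y$ and payoffs $u_A,u_B$, scaled to lie in $[0,1]$. Let

$$\mathcal N=\operatorname{conv}\{p\otimes q:(p,q)\text{ is a Nash equilibrium}\}.$$

This set is compact.

**Definition 3.1 (Obedience).** A conversation is *$\varepsilon$-obedient* if every polynomial-time rule $d$ satisfies

$$\limsup_{\kappa\to\infty}\ \mathbb E\big[u_A(d(U),Y)-u_A(X,Y)\big]\le\varepsilon,$$

and likewise for Bob. It is *obedient* if this holds with $\varepsilon=0$.

Every computational Nash equilibrium of the game extended by cheap talk is obedient, since a player may talk honestly and then change her action.

**Definition 3.2 (Oblivious transfer).** In an OT protocol, an efficient sender holds bits $z_0,z_1$ and an efficient receiver holds a bit $c$. Both follow the protocol. It is *secure on* an infinite set $I\subseteq\mathbb N$ if the following hold with negligible error as $\kappa\to\infty$ in $I$.

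1. The receiver outputs $z_c$.
2. For fixed $z_0,z_1$, the sender's views for $c=0$ and $c=1$ are computationally indistinguishable.
3. For fixed $c,z_c$, the receiver's views for the two values of $z_{1-c}$ are computationally indistinguishable.

*Infinitely-often OT* is a protocol that is secure on some infinite set.

**Indistinguishability.** Call an infinite set $I$ *settled* if $\mathbb E[\varphi(U,W)]$ converges along $I$ for every polynomial-time $\varphi$ with values in $[-1,1]$. There are countably many such $\varphi$, so a diagonal argument gives a settled subset of every infinite set. Given a settled $I$, we write $\overline{\mathbb E}$ and $\overline{\mathbb P}$ for limits along it.

**Definition 3.3 (Shared indistinguishable partition).** An *$\alpha$-shared partition* consists of a finite set $K$, polynomial-time labels $J(U),J'(W)\in K$, and distributions $p_k$ on $\mathcal X$ and $q_k$ on $\mathcal Y$ for $k\in K$. Neither $K$ nor the distributions depend on $\kappa$. For all predictors $f$ and all $x,y$, we require

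$$\overline{\mathbb P}(J\ne J')\le\alpha,\tag{1}$$

$$\big|\overline{\mathbb E}\big[f(U)(\mathbf 1\{Y=y\}-q_J(y))\big]\big|\le\alpha,\tag{2}$$

$$\big|\overline{\mathbb E}\big[f(W)(\mathbf 1\{X=x\}-p_{J'}(x))\big]\big|\le\alpha.\tag{3}$$

For a $[0,1]$-valued $f$, subtract its mean on each cell $\{J=k\}$ and choose a sign for each cell. Condition (2) then bounds the average absolute within-cell covariance of $f$ and $\mathbf 1\{Y=y\}$ by $\alpha$. This is the averaged form of indistinguishability in [1, 10], for the class of all efficient predictors. The added requirement is (1): both players know the cell.

**Using side information.** When no shared partition exists, we will derive from each conversation a sign $a\in\{\pm1\}$ for Alice and a sign $b$ for Bob. The product $ab$ is biased, yet hard for either player to predict. Algorithm 1 turns independent samples of this kind into a weak form of OT.

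> **Algorithm 1: one weak transfer**
>
> *Parameters:* integers $\ell,n,N$, with $n$ even. *Inputs:* Alice has $z_0,z_1$ and Bob has $c$.
>
> 1. The players multiply their signs in groups of $\ell$. They arrange the products into $N$ pairs of blocks, each block of length $n$.
> 2. For each block, Alice draws a uniform sign $t$ and sends $t$ times her vector. Bob multiplies it coordinatewise by his own vector, obtaining $w$.
> 3. A block is *clear* if $w=\pm(1,\dots,1)$. It is *blank* if $w=\pm\tau$, where $\tau$ consists of $n/2$ ones followed by $n/2$ minus ones.
> 4. Bob takes the first pair with one clear and one blank block. He names its blocks in the order $(B_0,B_1)$ that makes $B_c$ clear. If there is no such pair, he says so and outputs $0$.
> 5. Alice sends $z_i\oplus\mathbf 1\{t_{B_i}=-1\}$ for $i=0,1$. Bob unmasks $z_c$, using the first coordinate of $w$ in $B_c$ as his guess for $t_{B_c}$.

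## 4 Technical results

We state the main theorem first and then the three steps that lead to it. Proofs appear in the appendices.

**Theorem 4.1.** *Fix any finite two-player game and any obedient conversation. Suppose that, for some constant $\gamma>0$, the distance from $\mu_\kappa$ to $\mathcal N$ is at least $\gamma$ for all $\kappa$ in an infinite set $I_0$. Then some OT protocol is secure on an infinite subset of $I_0$. It uses at most three more messages than the conversation.*

Expected payoffs are linear in $\mu_\kappa$, which gives the following.

**Corollary 4.2.** *If a computational Nash equilibrium with cheap talk has payoffs bounded away from the convex hull of the Nash payoffs of the underlying game, then infinitely-often OT exists.*

Since OT suffices to remove the mediator [7], all games in which mediation goes beyond $\mathcal N$ require the same assumption, up to the infinitely-often qualifier.

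The theorem uses only honest executions of the conversation. It therefore covers every refinement of computational Nash equilibrium. It also covers simultaneous messages and trusted public coins, which honest parties can emulate.

**Testing for side information.** Fix a conversation and a settled set $I$. For predictors $g(W)$ and $h(U)$, define

$$\Lambda_A(g)=\sup_f\overline{\mathbb E}\big[2f(U)g-f(U)^2\big],\qquad \Lambda_B(h)=\sup_f\overline{\mathbb E}\big[2f(W)h-f(W)^2\big].$$

We call $\overline{\mathbb E}[2fg-f^2]=\overline{\mathbb E}[g^2]-\overline{\mathbb E}[(g-f)^2]$ the *gain* of $f$ on $g$. Clipping $f$ to an interval containing the range of $g$ cannot decrease its gain. Both suprema lie in $[0,1]$.

**Proposition 4.3.** *If $\overline{\mathbb E}[hg]>\sqrt{\Lambda_A(g)\Lambda_B(h)}$, then some OT protocol is secure on $I$. It consists of parallel copies of the conversation followed by three messages.*

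We apply this test with $h$ equal to Alice's nearly optimal forecast of $g$. Then $\overline{\mathbb E}[hg]$ and $\Lambda_A(g)$ are both close to $\overline{\mathbb E}[h^2]$. If the test fails, $\Lambda_B(h)$ must also be close to $\overline{\mathbb E}[h^2]$, which means that Bob can compute Alice's forecast.

**Theorem 4.4.** *Either some pair $g,h$ satisfies the hypothesis of Proposition 4.3, or an $\alpha$-shared partition exists for every $\alpha>0$.*

**Equivalence to a public signal.** A *decision problem* for Alice is a function $v:\mathcal X\times\mathcal D\times\mathcal Y\to[-1,1]$, with $\mathcal D$ finite. Define

$$\operatorname{Val}_A(v)=\sup_d\overline{\mathbb E}\big[v(X,d(U),Y)\big],\qquad R_v(p,q)=\sum_xp(x)\max_{e\in\mathcal D}\sum_yq(y)v(x,e,y),$$

where $d$ ranges over polynomial-time rules. The first quantity is what Alice can earn after the conversation. The second is what she can earn if $X\sim p$ and $Y\sim q$ are independent and she sees $(p,q,X)$.

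**Theorem 4.5.** *Suppose an $\alpha$-shared partition exists for every $\alpha>0$. Then there is a probability measure $\nu$ on pairs of distributions $(p,q)$ such that*

$$\lim_{\kappa\in I}\mu_\kappa=\int p\otimes q\,d\nu\qquad\text{and}\qquad\operatorname{Val}_A(v)=\int R_v(p,q)\,d\nu$$

*for every decision problem $v$. The same $\nu$ satisfies the corresponding identity for Bob.*

In other words, we could announce $(p,q)\sim\nu$ publicly and let the players randomize independently. This would change neither the outcome nor the value of either player's information.

## 5 Robustness to approximate compliance and private types

Theorem 4.5 does not refer to a particular game, so it also constrains players who tolerate some regret.

**Corollary 5.1.** *Suppose infinitely-often OT does not exist. For an $\varepsilon$-obedient conversation, every limit point of $(\mu_\kappa)$ has the form $\int p\otimes q\,d\nu$, where*

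$$\int\Big(\max_xu_A(x,q)-u_A(p,q)\Big)d\nu\le\varepsilon,$$

*and likewise for Bob.*

Next suppose that each player has a private type on which payoffs may depend. The types are drawn independently from fixed rational distributions on finite sets. Each type is part of its owner's view, and obedience is defined as before.

**Corollary 5.2.** *Suppose infinitely-often OT does not exist. For an obedient conversation, every limit point of the joint law of types and actions is a mixture of Bayesian Nash equilibrium outcomes, each for some product prior on the types.*

Thus, without OT, talk may change the players' beliefs about each other's types, but it leaves them playing an ordinary equilibrium for those beliefs.

## 6 Discussion and limitations

For a fixed two-player game, cryptography that does not imply infinitely-often OT can produce no more correlation than a public lottery.

The result has three limitations. First, as in [11, 13], security holds for infinitely many parameters. We do not prove security for all large parameters, because no single efficient forecaster need be nearly optimal on all of them. Second, the game and the distance $\gamma$ are fixed. Our argument does not cover games that grow with $\kappa$, or advantages that vanish with $\kappa$. Third, the reduction is not constructive. The OT protocol contains a nearly optimal forecaster whose existence we prove without exhibiting it.

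## A Additional technical results

Proposition 4.3 rests on two lemmas, which we prove in Appendix C. The first is statistical. Distances between distributions are in total variation.

**Lemma A.1.** *Fix constants $0<\lambda\le1/2$ and $\lambda^2<\rho\le1/2$. Suppose the sender and receiver obtain independent copies of $(U,W)$, where $U$ includes a sign $a$ and $W$ includes a sign $b$. Put $s=ab$. There is an efficient three-message protocol, depending only on $\lambda,\rho$ and reading only the signs of polynomially many copies, with the following properties.*

1. *If $\rho\le\mathbb E[s]\le1/2$, the receiver outputs $z_c$ except with probability $2^{-\kappa}$.*
2. *If $\mathbb E\big[\mathbb E[s\mid U]^2\big]\le\lambda^2$, changing $c$ changes the sender's view by at most $2^{-\kappa}$.*
3. *If $\mathbb E\big[\mathbb E[s\mid W]^2\big]\le\lambda^2$, changing $z_{1-c}$ changes the receiver's view by at most $2^{-\kappa}$.*

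*Each conclusion requires only its own hypothesis.*

The second lemma replaces conditional expectations by efficient predictors. For a function $r$ with values in $[-1,1]$, let $D_r$ be the law of $(U,\tilde s)$, where $\tilde s$ is a sign with $\mathbb E[\tilde s\mid U]=r(U)$.

**Lemma A.2.** *Let $(U,s)$ be efficiently samplable, with $s\in\{\pm1\}$, and let $0\le\lambda_0<\lambda$. Suppose every predictor $f$ satisfies*

$$\limsup_{\kappa\in I}\mathbb E[2f(U)s-f(U)^2]\le\lambda_0^2.$$

*Let $T$ be an efficient test on $m=\operatorname{poly}(\kappa)$ independent samples. Suppose $T$ accepts samples from $D_r$ with probability at most $1/2+2^{-\kappa}$ whenever $\mathbb E[r(U)^2]\le\lambda^2$. Then, along $I$, it accepts samples of $(U,s)$ with probability at most $1/2$ plus a negligible function.*

## B Proofs of primary results

### Proof of Proposition 4.3

Choose dyadic constants $\lambda_A,\lambda_B\in(0,2]$ and $\theta$ with

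$$\lambda_A^2>\Lambda_A(g),\qquad\lambda_B^2>\Lambda_B(h),\qquad\lambda_A\lambda_B<\theta<\overline{\mathbb E}[hg].$$

After a conversation, Alice draws a sign $a$ with mean $\lambda_Ah/2$. Bob draws a sign $b$ with mean $\lambda_Bg/2$. Both use fresh coins. Put

$$s=ab,\qquad\lambda=\lambda_A\lambda_B/2,\qquad\rho=\lambda_A\lambda_B\theta/4.$$

Then $\lambda\le1/2$ and $\lambda^2<\rho\le1/4$. Also $\mathbb E[s]=\lambda_A\lambda_B\mathbb E[hg]/4$, which lies in $[\rho,1/2]$ for all large $\kappa\in I$.

The OT protocol generates these samples in parallel and runs the protocol of Lemma A.1. Part 1 of that lemma gives correctness.

For any predictor $f$ of Alice's, put $f'=2af/\lambda_B$. Averaging over Bob's fresh coins and then clipping $f'$ gives

$$\overline{\mathbb E}[2fs-f^2]=\frac{\lambda_B^2}{4}\,\overline{\mathbb E}[2f'g-f'^2]\le\frac{\lambda_B^2}{4}\Lambda_A(g).$$

The right side is a constant strictly below $\lambda^2$. So the first hypothesis of Lemma A.2 holds.

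Fix $z_0,z_1$ and an efficient distinguisher for the sender's view. Define a test $T$ on samples $(U_j,s_j)$ as follows. It sets $b_j=a_js_j$, draws a uniform bit $c$, and runs the protocol. It accepts if the distinguisher recovers $c$ from the sender's view.

On true samples this reproduces the real experiment, because the receiver reads only his signs. On samples from $D_r$ with $\mathbb E[r^2]\le\lambda^2$, part 2 of Lemma A.1 bounds the acceptance probability by $1/2+2^{-\kappa}$. Applying Lemma A.2 to the distinguisher and to its complement shows that its advantage is negligible on $I$.

For the receiver, the same calculation bounds every gain on $s$ by $\lambda_A^2\Lambda_B(h)/4<\lambda^2$. We repeat the argument with samples $(W_j,s_j)$, a uniform bit $z_{1-c}$, and part 3 of Lemma A.1. ∎

### Proof of Theorem 4.4

Assume that all predictors $g(W),h(U)$ satisfy

$$\overline{\mathbb E}[hg]\le\sqrt{\Lambda_A(g)\Lambda_B(h)}.\tag{4}$$

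This assumption is symmetric in the players. Fix a predictor $g(W)\in[0,1]$ and a power of two $M\ge2$. Put $\xi=M^{-3}$.

*Step 1: Alice has a forecast that she cannot improve.* Choose $h(U)\in[0,1]$ with

$$\overline{\mathbb E}[2hg-h^2]\ge\Lambda_A(g)-\xi^2.\tag{5}$$

For any predictor $f(U)$, the gain of $h\pm\xi f$ is at most $\Lambda_A(g)$, because its clipped version is a predictor. Expanding and using (5) gives

$$\pm2\xi\,\overline{\mathbb E}[f(g-h)]-\xi^2\,\overline{\mathbb E}[f^2]\le\xi^2.$$

Hence

$$\big|\overline{\mathbb E}[f(g-h)]\big|\le\xi.\tag{6}$$

*Step 2: Bob can compute it.* By (4), the arithmetic–geometric mean inequality and (5),

$$2\overline{\mathbb E}[hg]\le\Lambda_A(g)+\Lambda_B(h)\le2\overline{\mathbb E}[hg]-\overline{\mathbb E}[h^2]+\xi^2+\Lambda_B(h).$$

So $\Lambda_B(h)\ge\overline{\mathbb E}[h^2]-\xi^2$. Choose $h'(W)\in[0,1]$ whose gain on $h$ is within $\xi^2$ of $\Lambda_B(h)$. Then

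$$\overline{\mathbb E}[(h-h')^2]\le2\xi^2.\tag{7}$$

*Step 3: rounding.* For an offset $o\in\{0,1/M,\dots,(M-1)/M\}$, set

$$F=\lfloor Mh+o\rfloor/M,\qquad F'=\lfloor Mh'+o\rfloor/M.$$

These take values in $\{0,1/M,\dots,1\}$, and $|F-h|\le1/M$. If $|h-h'|<M^{-2}$, at most one offset gives $F\ne F'$. By (7) and Markov's inequality, the average of $\overline{\mathbb P}(F\ne F')$ over the offsets is at most $1/M+2M^4\xi^2\le2/M$.

Fix an offset that achieves this bound. Together with (6), we obtain

$$\overline{\mathbb P}(F\ne F')\le2/M,\qquad\big|\overline{\mathbb E}[f(U)(g-F)]\big|\le2/M\quad\text{for all predictors }f.\tag{8}$$

*Step 4: the partition.* For each $y$, apply (8) to $g=\mathbf 1\{Y=y\}$. This gives Alice's forecast $F_y(U)$ and Bob's copy $F'_y(W)$. With the roles reversed, each $\mathbf 1\{X=x\}$ gives Bob's forecast $G_x(W)$ and Alice's copy $G'_x(U)$. Define

$$J=\big((G'_x)_x,(F_y)_y\big),\qquad J'=\big((G_x)_x,(F'_y)_y\big).$$

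A label $k$ is a pair of nonnegative vectors. Let $p_k,q_k$ be their normalizations, using the uniform distribution for a zero vector.

A union bound gives $\overline{\mathbb P}(J\ne J')\le2(|\mathcal X|+|\mathcal Y|)/M$.

Next apply (8) with $f=\operatorname{sign}(1-\sum_yF_y)$ and sum over $y$. This yields

$$\overline{\mathbb E}\Big|1-\sum_yF_y\Big|\le2|\mathcal Y|/M.$$

Normalization moves $(F_y)_y$ by exactly $|1-\sum_yF_y|$ in $\ell_1$. So the left side of (2) is at most $2(1+|\mathcal Y|)/M$. Symmetrically, the left side of (3) is at most $2(1+|\mathcal X|)/M$. Taking $M$ large completes the proof. ∎

### Proof of Theorem 4.5

Take an $\alpha$-shared partition, and let $\nu_\alpha$ be the limiting law of $(p_J,q_J)$. Fix a decision problem $v$ and put

$$\psi(x,k)=\max_{e\in\mathcal D}\sum_yq_k(y)v(x,e,y)\in[-1,1].$$

For any efficient rule $d$, apply (2) to $f(U)=v(X,d(U),y)$ and sum over $y$. (Here and below, finite tables of real constants are handled by rational approximation.) We get

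$$\Big|\overline{\mathbb E}[v(X,d(U),Y)]-\overline{\mathbb E}\Big[\sum_yq_J(y)v(X,d(U),y)\Big]\Big|\le|\mathcal Y|\alpha.$$

The second expectation is at most $\overline{\mathbb E}[\psi(X,J)]$. Equality holds for the rule that looks up a maximizer in a finite table indexed by $(X,J)$. Therefore

$$\big|\operatorname{Val}_A(v)-\overline{\mathbb E}[\psi(X,J)]\big|\le|\mathcal Y|\alpha.$$

We now make three replacements inside the expectation.

1. Replace $\psi(X,J)$ by $\psi(X,J')$. By (1), this costs at most $2\alpha$.
2. Replace $\psi(X,J')$ by $\sum_xp_{J'}(x)\psi(x,J')=R_v(p_{J'},q_{J'})$. By (3), applied to $f(W)=\psi(x,J')$ for each $x$, this costs at most $|\mathcal X|\alpha$.
3. Replace $J'$ by $J$. This costs at most $2\alpha$.

Altogether,

$$\Big|\operatorname{Val}_A(v)-\int R_v\,d\nu_\alpha\Big|\le(|\mathcal X|+|\mathcal Y|+4)\alpha.$$

The symmetric argument gives the same bound for Bob with the same $\nu_\alpha$. In his case the last replacement is unnecessary.

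The pairs $(p,q)$ form a compact set, so $\nu_\alpha$ converges weakly to some $\nu$ along a sequence $\alpha\to0$. This sequence does not depend on $v$. Each $R_v$ is continuous, which proves the value identities.

Finally, take $|\mathcal D|=1$ and let $v$ be the indicator of a pair $(x,y)$. The value identity becomes $\lim_{\kappa\in I}\mu_\kappa(x,y)=\int p(x)q(y)\,d\nu$. ∎

### Proofs of Theorem 4.1 and Corollaries 5.1 and 5.2

Choose a settled $I\subseteq I_0$ and put $\mu=\lim_{\kappa\in I}\mu_\kappa$. Then $\mu\notin\mathcal N$. If some pair $g,h$ satisfies the hypothesis of Proposition 4.3, we are done.

Otherwise Theorems 4.4 and 4.5 give a measure $\nu$. Take $\mathcal D=\mathcal X$ and $v(x,e,y)=u_A(e,y)-u_A(x,y)$. Then

$$R_v(p,q)=\max_eu_A(e,q)-u_A(p,q)\ge0.$$

Obedience gives $\int R_v\,d\nu=\operatorname{Val}_A(v)\le0$. So $p$ is a best response to $q$ for $\nu$-almost every pair, and the same holds for Bob. Thus $\nu$ is concentrated on Nash equilibria. Since $\mathcal N$ is compact and convex, $\mu=\int p\otimes q\,d\nu$ lies in $\mathcal N$. This contradiction proves Theorem 4.1.

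For Corollary 5.1, choose a settled set along which $\mu_\kappa$ tends to the given limit point. As there is no infinitely-often OT, Proposition 4.3 and Theorems 4.4 and 4.5 give a measure $\nu$. The same $v$ now satisfies $\int R_v\,d\nu\le\varepsilon$.

For Corollary 5.2, let each player sample her own type at the start. Take $X$ and $Y$ to be the type–action pairs, and obtain $\nu$ in the same way. Let $v(x,e,y)$ be Alice's gain from replacing her action by $e$. Again $R_v\ge0$, and its integral is zero. Hence, for almost every $(p,q)$, each type–action pair in the support of $p$ is a best response to $q$, and conversely. Such a pair $(p,q)$ is a Bayesian Nash equilibrium outcome for the product of its type marginals. ∎

## C Proofs of auxiliary lemmas

### Proof of Lemma A.1

*Parameters.* For an integer $\ell\ge1$, set

$$n=2\lceil3\rho^{-\ell}\rceil,\qquad N=5\cdot16^n,\qquad\zeta=\tfrac12\sqrt{\exp(4n\lambda^{2\ell})-1}.$$

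We have $n\lambda^{2\ell}\le8(\lambda^2/\rho)^\ell\to0$ as $\ell\to\infty$. Fix $\ell$ with $\zeta\le1/288$. All these parameters are constants.

We first show that Algorithm 1 satisfies the three conclusions with $1/72$ in place of $2^{-\kappa}$. In a block, let $S\in\{\pm1\}^n$ be the coordinatewise product of the players' vectors. Its coordinates are i.i.d., and $w=tS$. Whether a block is clear or blank depends only on $S$.

*Correctness.* Under hypothesis 1, each coordinate of $S$ has mean in $[\rho^\ell,1/2]$. Every value of $S$ therefore has probability at least $4^{-n}$. Bob fails to find a suitable pair with probability at most $(1-16^{-n})^N\le e^{-5}$.

If he finds one, he errs only when $S=(-1,\dots,-1)$ in the clear block. This has conditional probability at most

$$\Big(\frac{1-\rho^\ell}{1+\rho^\ell}\Big)^n\le e^{-2n\rho^\ell}\le e^{-12}.$$

The total is below $1/72$.

*A block reveals little about $S$.* Assume hypothesis 2. Let $\pi$ be the conditional mean of one coordinate of $S$, given Alice's $\ell$ views for that coordinate. By independence, $\mathbb E[\pi^2]\le\lambda^{2\ell}$, and in particular $|\mathbb E\pi|\le1/2$.

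Conditioning the coordinate to equal $\sigma\in\{\pm1\}$ changes the law of these views by the density $(1+\sigma\pi)/(1+\sigma\mathbb E\pi)$. The second moment of this density is

$$1+\frac{\operatorname{Var}(\pi)}{(1+\sigma\mathbb E\pi)^2}\le1+4\lambda^{2\ell}.$$

Second moments multiply across the $n$ coordinates. Cauchy–Schwarz then gives:

> $(\ast)$ Conditioned on any value of $S$, Alice's views in a block are within $\zeta$ of their unconditional law.

Under hypothesis 3, the same holds for Bob.

*Privacy of $c$.* Condition on the index of the selected pair, or on there being none. The law of this index and of the data in all other pairs does not depend on $c$. Given the index, the selected pair is independent of the others.

The clear block is equally likely to be either member of that pair, so the announced order is uniform for both values of $c$. Given the order, the two blocks are independent, with one conditioned to be clear and the other blank. Alice's signs $t$ are independent of her views and of $S$.

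By $(\ast)$, her whole view is within $2\zeta$ of a law that does not depend on $c$. The distance between the two cases is at most $4\zeta\le1/72$.

*Privacy of $z_{1-c}$.* In the selected blank block, $S$ is uniform on $\{\tau,-\tau\}$, because $\tau$ is balanced and the coordinates are i.i.d. Hence $(w,t)$ is uniform on $\{\pm\tau\}\times\{\pm1\}$.

Given $(w,t)$, Bob's views in this block are within $\zeta$ of their unconditional law, by $(\ast)$. Alice's first message for the block is determined by $w$ and those views. If we replace the views by an independent unconditional sample, then $t$ is a one-time pad for $z_{1-c}$. The distance between the two cases is at most $2\zeta\le1/72$.

*Amplification.* Given any transfer protocol, we build another from twelve independent calls to it. Put $d=z_0\oplus z_1$. The players choose uniform sharings

$$c=c_1\oplus c_2,\qquad d=d_1\oplus d_2,\qquad z_0=\bigoplus_{i,j\in\{1,2\}}e_{ij}.$$

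For each $(i,j)$ they make three calls, with sender inputs $(e_{ij},e_{ij}\oplus d_j)$ and choice $c_i$. The intended output is $o_{ij}=e_{ij}\oplus c_id_j$. The receiver takes the majority of each triple and outputs the XOR of the four results. Since $\bigoplus o_{ij}=z_0\oplus cd=z_c$, a correctness error $\delta$ becomes at most $12\delta^2$.

For privacy, we use the identity

$$\tfrac12(P_0\otimes Q_0+P_1\otimes Q_1)-\tfrac12(P_0\otimes Q_1+P_1\otimes Q_0)=\tfrac12(P_0-P_1)\otimes(Q_0-Q_1).$$

It shows that the distance between the two mixtures is the distance between $P_0,P_1$ times the distance between $Q_0,Q_1$.

Given the sender's shares, her view consists of two independently generated groups of six calls. Group $i$ depends on the receiver's shares only through $c_i$. A privacy error $\delta$ for $c$ therefore becomes at most $(6\delta)^2$.

For the receiver, fix $c_1,c_2$. The bits $o_{ij}$ are uniform subject to having XOR $z_c$, and they are independent of $(d_1,d_2)$. Condition on them as well. A call with index $(i,j)$ then has chosen bit $o_{ij}$ and unchosen bit $o_{ij}\oplus d_j$. His view consists of two groups of six calls, where group $j$ depends only on $d_j$. Changing $z_{1-c}$ flips $d_1\oplus d_2$, so this privacy error also becomes at most $(6\delta)^2$.

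Each of the three errors thus obeys $\delta\mapsto36\delta^2$, regardless of the other two. Starting from $1/72$ and recursing to depth $\lceil\log_2\kappa\rceil$ gives error at most $2^{-\kappa}$, using $12^{\lceil\log_2\kappa\rceil}$ calls. No input to a call depends on the output of another, so all calls run in parallel in three messages. ∎

### Proof of Lemma A.2

Suppose the conclusion fails. Then there is an integer $C\ge1$ such that, for infinitely many $\kappa\in I$, the test accepts true samples with probability at least $1/2+2^{-\kappa}+\kappa^{-C}$. Consider such a $\kappa$.

By padding, assume that $m$ is a power of two. Let $\eta$ be the largest power of $1/2$ not exceeding $\kappa^{-C}/(2m)$. For functions $r,\varphi$ with values in $[-1,1]$, write

$$\operatorname{cor}_r(\varphi)=\mathbb E\big[\varphi(U)(s-r(U))\big].$$

*Finding a correlated function.* Given $r$, draw a uniform $j\in\{1,\dots,m\}$. Fill the positions before $j$ with true samples and those after $j$ with samples from $D_r$. Draw the coins of $T$. With all of these fixed, define

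$$\varphi(u)=T(\dots,(u,+1),\dots)-T(\dots,(u,-1),\dots).$$

Replacing a true sample in position $j$ by a sample from $D_r$ lowers the acceptance probability by $\operatorname{cor}_r(\varphi)/2$. If $\mathbb E[r^2]\le\lambda^2$, summing over the hybrids gives

$$\mathbb E_\varphi[\operatorname{cor}_r(\varphi)]\ge2\kappa^{-C}/m\ge4\eta.$$

Since $\operatorname{cor}_r\le2$, a random $\varphi$ has $\operatorname{cor}_r(\varphi)\ge2\eta$ with probability at least $\eta$. Once its samples are fixed, evaluating $\varphi$ does not require evaluating $r$.

*Boosting.* Start with $r=0$ and repeat the following at most $\eta^{-2}+1$ times.

1. Form a list of $\kappa/\eta$ independent functions $\varphi$ as above, and add the function $-r$.
2. Estimate each correlation to within $\eta/2$, using $O(\kappa/\eta^2)$ fresh samples.
3. If some estimate is at least $3\eta/2$, replace $r$ by $r+\eta\varphi$ for that function, clipped to $[-1,1]$. Otherwise stop.

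We store $r$ as its list of updates and evaluate them in order. An update by $-r$ reuses the current value. The whole procedure therefore runs in polynomial time.

By Hoeffding's inequality and a union bound, two things hold except with negligible probability. All estimates are accurate. Moreover, each list formed while $\mathbb E[r^2]\le\lambda^2$ contains a function with correlation at least $2\eta$. Assume both.

Each update uses a function with correlation at least $\eta$, so it lowers $\mathbb E[(s-r)^2]$ by at least $2\eta^2-\eta^2=\eta^2$. This error starts at $1$, so the procedure stops within the allowed number of iterations.

When it stops, every listed correlation is below $2\eta$. It follows that $\mathbb E[r^2]>\lambda^2$. It also follows that $\operatorname{cor}_r(-r)=\mathbb E[r^2]-\mathbb E[rs]<2\eta$. Hence

$$\mathbb E[2rs-r^2]>\mathbb E[r^2]-4\eta>\lambda^2-4\eta.$$

Let $f$ be the predictor that runs this procedure with fresh coins and applies the resulting $r$ to its input. We always have $2rs-r^2\ge-3$, so the failure event contributes negligibly. Thus $\mathbb E[2fs-f^2]\ge\lambda^2-o(1)$ for infinitely many $\kappa\in I$. This contradicts $\lambda_0<\lambda$. ∎
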